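# Submission Fees and the First Best in Risk-Taking Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contests in which two or more risk-neutral agents privately run independent diffusions, which may differ and may be costly to run. The designer knows the technologies but can only rank entries. We show that submission fees make this limitation almost costless. Using finitely many rounds, privately assigned menus of refundable fees, and rare secret audits, she can approximate, *in every equilibrium*, any joint distribution of outputs available to a planner who observes and controls all of the processes. For any continuous objective that is bounded below, her payoff can approach the planner's surplus. These results use commitment, unlimited liability if running is costly, and a bound on upward drift that holds whenever drifts are nonpositive. For identical agents with nonpositive drift and no running costs, we also characterize what publicly posted menus of fees and rank-order prizes can approximate in symmetric equilibrium, and find a floor on risk taking.

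*Keywords:* Risk-Taking Contests, Submission Fees, Ordinal Information, Virtual Implementation, Optimal Stopping

*JEL Classifications:* C72; C73; D82; D86

## 1 Introduction

A grant panel can usually say which of two projects is better. So can a prize jury or a promotion committee. Such bodies rarely have a measure of quality on which a contract could be written, and they do not see the risks that the candidates took. They therefore reward rank, and rewarding rank has a known side effect. As Seel and Strack (2013) show, contestants who care only about winning keep gambling even when gambling destroys value.

The literature has responded by tuning the contest. Nutz and Zhang (2022) (henceforth NZ) choose the prize for each rank. Whitmeyer (2021) adds a *submission fee*, which a contestant decides whether to pay after seeing how his gamble turned out. Each of these papers optimizes over a family with finitely many parameters. This leaves a prior question open: how much does a principal lose by being able only to rank?

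In this paper we show that she loses arbitrarily little. Our standard of comparison is a planner who watches every process and starts, pauses, and stops each one as she pleases. Under a bound on upward drift, any distribution of outputs that the planner can produce is approximately the outcome of *every* equilibrium of some contest. Moreover, for any continuous objective that is bounded below, the principal can keep almost all of the planner's surplus. The agents may differ in their initial values, drifts, volatilities, and running costs, and two agents suffice. The principal must know these technologies and be able to commit. The agents are risk neutral and, when running is costly, can be charged large amounts.

The requirement that every equilibrium perform well is important. When gambling is free, a flat wage makes any behavior an equilibrium. Checking the agents' reports against the ranking does not solve the problem either, since a common increasing distortion of the reports passes every such check. The contest has to create a scale of measurement from ordinal data.

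An example shows how fees do this. Let the processes be driftless, free to run, and started at $1$. Suppose that one agent, the *benchmark*, stops according to the cdf $\sqrt{x/3}$ on $[0,3]$. Offer a second agent a menu of tickets, where ticket $y$ carries a fee of $y$ and pays $2\sqrt{3y}$ if his entry beats the benchmark's. With an entry worth $x\le 3$, he expects
$$2\sqrt{xy}-y=x-(\sqrt x-\sqrt y)^2 .$$
His choice of fee therefore reveals his output, and he can expect at most $1$ overall. If he is offered only two tickets, $a<1<b$, he earns $1$ only by gambling until he reaches $a$ or $b$. The principal can thus order a gamble and learn its result without measuring anything.

Why would the benchmark use this particular cdf? Occasionally, and without his knowledge, the second agent is offered the whole menu and the benchmark must cover the winnings. Against any other distribution those winnings can be made to exceed $1$. The benchmark is needed only with small probability, so the distortion he causes is small too.

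This argument uses the timing that distinguishes a submission fee from an entry fee, for a payment made before the gamble says nothing about its result. It also uses the private assignment of roles. Our second result shows what happens when identical agents, with no running costs and nonpositive drift, face one posted menu of fees and rank-order prizes. In the natural scale of the process, the distributions $F$ that can be approximated in symmetric equilibrium are exactly those for which $(1-F)^{n-1}$ is convex, among distributions with the initial mean. Consequently, no posted menu that rewards rank can remove the loss identified by Seel and Strack.

### 1.1 Related Work

The closest paper is Whitmeyer (2021), from which we take the instrument. The stopping game is due to Seel and Strack (2013). Seel and Strack (2016) study running costs, and Feng and Hobson (2015, 2016) study general diffusions and random initial values. Fang and Noe (2016), NZ, Kim, Krishna and Ryvkin (2025), and Whitmeyer (2026) compare prize vectors when agents choose distributions. Proposition 3.1 extends the equilibrium formula of Fang and Noe and of NZ to menus.

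Lazear and Rosen (1981) show that tournaments induce efficient effort when identical risk-neutral agents choose a scalar. Riis (2008) restores efficiency under private abilities with a menu of prizes. Our theorem is a counterpart for agents who control the whole distribution of output. Georgiadis, Ravid and Szentes (2024) implement arbitrary distributions when output is contractible, and Whitmeyer and Zhang (2022) implement learning strategies when the state is. Benkert and Letina (2020) and Ely et al. (2023) design dynamic contests in which the principal can observe qualities or successes.

Several ingredients of the proof are borrowed. Our tickets form a proper scoring rule (Savage, 1971). Our zero-sum game descends from that of Bell and Cover (1980). The use of rare or secret instructions to monitor others appears in Legros and Matthews (1993) and Rahman (2012). Accepting a small distortion to remove unwanted equilibria is the idea of virtual implementation (Abreu and Matsushima, 1992). Finally, the role of separate concavity in Lemma 2.2 is familiar from Aumann and Hart (1986) and Mandelbaum, Shepp and Vanderbei (1990). The new step is to use a menu of fees to pin down one contestant's distribution in every equilibrium, and then to control the others by comparison with him.

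## 2 The Main Analysis

There are $n\ge2$ risk-neutral agents. While agent $i$ runs his process, it evolves according to
$$dX^i_t=\mu_i(X^i_t)\,dt+\sigma_i(X^i_t)\,dB^i_t,\qquad X_0^i=x_i>0,$$
and he pays $\kappa_i\ge0$ per unit of time. The Brownian motions are independent, the coefficients are locally Lipschitz on $[0,\infty)$, and $\sigma_i>0$. The processes do not explode and are absorbed at $0$. An agent may pause and resume, and nobody discounts. These primitives are commonly known.

Let $s_i$ be the scale function, normalized so that $s_i(0)=0$ and $s_i(x_i)=1$. We assume throughout this section that
$$\int_0^\infty\big(s_j(x)-1\big)\,ds_i(x)>0\qquad\text{for all } i\ne j, \tag{1}$$
where the value $+\infty$ is allowed. This holds if every $s_i$ is unbounded, and in particular if all drifts are nonpositive. For identical agents it reads $s(\infty)>2$, which is implied by the parametric assumption in Whitmeyer (2021).

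Let $C_i$ solve $\frac12\sigma_i^2C_i''+\mu_iC_i'=\kappa_i$ with $C_i(0)=C_i'(0)=0$. The ratio $C_i'/s_i'$ is nonnegative and nondecreasing. Until absorption, $s_i(X^i_t)$ and $C_i(X^i_t)-\kappa_it$ are local martingales. Together with Fatou's lemma and Skorokhod's embedding (see Obłój, 2004), this gives the following standard facts.

**Remark 2.1.** From any starting point $x$, every finite, possibly randomized, stopping time $\tau$ satisfies
$$\mathbb E\,s_i(X^i_\tau)\le s_i(x)\qquad\text{and}\qquad \mathbb E[\kappa_i\tau]\ge \mathbb E\,C_i(X^i_\tau)-C_i(x).$$
Both hold with equality if $\tau$ is at most the exit time of a bounded interval $(0,\ell)$. Any law on $[0,\ell]$ under which $s_i$ has mean $s_i(x)$ is a mixture of one- and two-point laws with that property, and so is induced by such a $\tau$.

A *contest* has finitely many rounds. At the start of each round, the principal sends each agent a private message, which may be random, and a menu of *tickets*. The agent runs his process privately until a finite stopping time. He then chooses a ticket and submits his current value as an *entry*. The principal observes the tickets and can rank any two entries, including entries from different rounds. She never observes values or running times. She commits in advance to her messages and to bounded payments that depend on her own random draws and on what she observes. An agent's *output* is his final value.

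Equilibrium means Nash equilibrium, so statements about every equilibrium also apply to its refinements. A contest is *admissible* if it has an equilibrium and every equilibrium gives every agent a nonnegative expected payoff.

The principal's payoff is $\Phi(X^1,\dots,X^n)$, evaluated at the outputs, less her payments. The objective $\Phi$ is continuous and bounded below. Total output and maximal output are examples, but $\Phi$ need not be symmetric or monotone.

The planner observes everything. Her *policy* consists of a finite stopping time and progressively measurable rates $r^i_t\in[0,1]$. Under it, $dX^i=r^i\mu_i\,dt+\sqrt{r^i}\,\sigma_i\,dB^i$ until absorption, and the flow cost is $\sum_i\kappa_ir^i$. She may randomize. The *first best*, $V(\Phi)\le\infty$, is the supremum of $\mathbb E\,\Phi$ less expected costs over policies whose expected costs are finite. Let $V^0(\Phi)$ be the same supremum over profiles of independent stopping rules, one for each agent. These are the profiles available in the usual one-round game.

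We first simplify the planner's problem. A *plan* has finitely many rounds. In each round, depending on the values reached in earlier rounds, it tells each agent either to wait at his current value $y$ or to run until he hits one of two *targets* $a<y<b$. A waiting agent's only target is $y$. We call the finitely many values that appear in a plan its *levels*. Proofs are in Appendix A.

**Lemma 2.2.** *The supremum of $\mathbb E\,\Phi$ less expected costs over plans is $V(\Phi)$. Over one-round plans it is $V^0(\Phi)$.*

Next we create the scale of measurement. Fix a plan and an agent $i$, and let $j=i+1$ (modulo $n$). A *duel* is the following one-round game. Agent $j$, the *benchmark*, submits an entry for free. Agent $i$, the *challenger*, submits an entry under a ticket of his choice. The ticket specifies a fee and a prize, and it *wins* the prize if his entry is ranked at least as high as the benchmark's. The challenger receives his net winnings, the benchmark loses the same amount, and each bears his own running cost.

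**Lemma 2.3.** *There exist a cdf $F$, a bounded menu of nonnegative fees and prizes, a number $\theta>0$, and a number $p(y)\ge0$ for each level $y$, such that:*

1. *The duel with this menu has an equilibrium, and in every equilibrium the benchmark's entry has cdf $F$.*
2. *For every level $y$ and every $x\ge0$,*
$$s_i(y)+p(y)\big(F(x)-F(y)\big)\le s_i(x)-\theta\,\big|s_i(x)-s_i(y)\big| . \tag{2}$$

These objects depend on $i$, which we suppress. The left side of (2) is the expected value of a ticket with prize $p(y)$ and fee $p(y)F(y)-s_i(y)$, when the entry is worth $x$. Setting $x=0$ shows that the fee is nonnegative. The penalty for a mismatch between $x$ and $y$ is of first order, unlike in the introductory example. This is what allows it to outweigh any saving in running costs.

We can now describe the contest for a plan with $T$ rounds. Its parameters are $\delta\in(0,1)$ and $K>0$. The principal secretly draws a state and tells each agent only his own role.

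* In the *ordinary state*, which has probability $1-\delta$, everyone is a *worker*.
* In the *audit of $i$*, which has probability $\delta/(2n)$ for each $i$, agent $i+1$ is the benchmark and everyone else is a worker.
* In the *duel of $i$*, which has probability $\delta/(2n)$ for each $i$, agent $i$ is the challenger, agent $i+1$ is the benchmark, and everyone else is a worker.

A benchmark or challenger takes part only in the first round. A challenger faces the menu of Lemma 2.3 and receives his net winnings. A benchmark receives a stipend of twice the supremum of the prizes on that menu, and he pays twice the net winnings of the challenger if there is one. The factor of two offsets the even chance that there is none.

In round $t$, a worker is shown a record of past tickets. The plan, with tickets read as values, determines his targets. He is offered one ticket for each target, and we write $y_t$ for his choice. In the ordinary state the record is true. In every other state the principal fills in his rivals' choices by tossing independent fair coins.

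For worker $i$, ticket $y$ has fee $K[p(y)F(y)-s_i(y)]$ and prize $Kp(y)$. In the audit of $i$, each of his tickets is settled against the benchmark's entry, and he pays a fixed charge of $KT$. In every other state his fees are refunded and he receives no prizes. In all states he is reimbursed $C_i(y_T)-C_i(x_i)$.

**Proposition 2.4.** *Fix a plan. There is a constant $M$ such that, for every $\delta\in(0,1)$ and all sufficiently large $K$, this contest is admissible and each of its equilibria has the following properties.*

1. *Conditional on the ordinary state, the outputs have exactly the law prescribed by the plan, and expected payments equal the plan's expected cost.*
2. *Conditional on any other state, expected payments are at most $M$.*

The simulated records make a worker's incentives independent of the behavior of the other workers. Whatever he is shown, he could have been shown it during his own audit. Combining the proposition with Lemma 2.2 yields our main result.

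**Theorem 2.5.** *Suppose that (1) holds.*

1. *For every policy and every $\varepsilon>0$, there is an admissible contest in every equilibrium of which the joint law of outputs is within Prokhorov distance $\varepsilon$ of the law under the policy.*
2. *For every continuous $\Phi$ that is bounded below and every $v<V(\Phi)$, there is an admissible contest in every equilibrium of which the principal's expected payoff exceeds $v$. No equilibrium of an admissible contest gives her more than $V(\Phi)$.*

*A single round suffices in part 1 if the policy is a profile of independent stopping rules, and in part 2 if $v<V^0(\Phi)$.*

When running is free, a positive affine transformation of the payments leaves the equilibria unchanged. Each agent's net payment can then be placed in $[0,\varepsilon]$. In that case, which is the one studied by NZ and Whitmeyer (2021), the theorem holds with limited liability and an arbitrarily small budget.

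The principal does not need to know where the agents start.

**Remark 2.6.** Suppose that the initial values are drawn independently from known distributions on finite subsets of $(0,\infty)$. The planner observes them, and each agent learns his own after agreeing to participate. Normalize $s_i$ to equal $1$ at agent $i$'s largest possible initial value, and assume (1). Then parts 1 and 2 of Theorem 2.5 continue to hold.

## 3 Comparison with Posted Fees

We now ask how much can be done by posting a single menu. In this section the agents are identical, running is free, and the scale function $s$ is unbounded. We measure output by $Z=s(X)$. The feasible laws are those on $[0,\infty)$ with mean at most $1$ (see Lemma 2.1 of NZ).

A *posted menu* is a finite set of vectors $v$ with $v_1\ge\dots\ge v_n$, where $v_k$ is the prize for rank $k$ less the fee. There is one round. Each agent stops and chooses a vector. All $n$ agents are then ranked, with ties broken at random, and each is paid according to his own vector and rank. An agent who beats each rival independently with probability $u$ can obtain
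$$U(u)=\max_v\sum_{k=1}^n v_k\binom{n-1}{k-1}u^{n-k}(1-u)^{k-1}.$$
We require that the menu reward rank, in the sense that $U(1)>U(0)$. Otherwise it amounts to a flat wage.

**Proposition 3.1.** *Every posted menu has a unique symmetric equilibrium distribution. Its quantile function is*
$$Q(u)=\frac{U(u)-U(0)}{\int_0^1\big(U(t)-U(0)\big)\,dt}. \tag{3}$$

A menu with one vector gives the equilibrium of Fang and Noe (2016) and NZ. A unit prize with an optional fee $c$ gives $U(u)=(u^{n-1}-c)^+$ and the equilibrium of Whitmeyer (2021). The next result describes the full range of posted menus.

**Theorem 3.2.** *A cdf $F$ on $[0,\infty)$ with mean $1$ is a weak limit of symmetric equilibrium distributions of posted menus if and only if $(1-F)^{n-1}$ is convex on $[0,\infty)$. It suffices to use tickets that charge a fee and pay a prize unless their holder finishes last.*

The least risky member of this class is the equilibrium under equal prizes for all but the last agent. This separates posted menus from the contests of Section 2.

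**Corollary 3.3.** *Let the processes be Brownian motions with drift $\mu<0$, started at $x_0$. In the symmetric equilibrium of any posted menu, expected total output is at most its value under equal prizes for all but the last agent, which is strictly below $nx_0$. For every $\varepsilon>0$, there is a one-round contest in every equilibrium of which expected total output exceeds $nx_0-\varepsilon$.*

## 4 Discussion

In the environment studied here, the inefficiency of risk-taking contests is not a necessary consequence of ordinal information. A fee chosen after the outcome conveys information that a ranking does not, and a zero-sum bet between two contestants fixes the units in which that information is expressed. Together they allow a principal to raise or lower risk taking, and to make one agent's gamble depend on another's result, almost as freely as a planner could.

The construction has limits. The principal must commit to a secret lottery and to simulated records, and the agents must not collude. With positive running costs our stakes grow like $1/\delta$, so we make no claim about risk-averse or cash-constrained agents in that case. We also show only that the first best can be approached. Which outcomes can be induced exactly in every equilibrium remains open.

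## A Omitted Proofs

### A.1 Lemma 2.2 Proof

Every plan is a policy, so we need only show that no policy does better than the supremum over plans. Take a policy with finite expected cost, and halt it when some process first reaches $\ell>\max_ix_i$. This does not raise the cost, and on almost every path it changes nothing once $\ell$ is large. By Fatou's lemma it therefore suffices to consider policies confined to $[0,\ell]^n$.

Let $\Psi=\Phi-\sum_iC_i$. As in Remark 2.1, the surplus from such a policy is at most $\mathbb E\,\Psi+\sum_iC_i(x_i)$, with equality for a plan. Pass to the coordinates $Z^i=s_i(X^i)$. The cube becomes a box $D$, with the initial point $\mathbf 1$ in its interior.

Let $W(z)$ be the supremum of $\mathbb E\,\Psi$ over plans that start at $z$ and stay in $D$. Then $W$ is bounded and $W\ge\Psi$. It is concave in each coordinate separately, because a plan can first move one agent to one of two targets and then continue almost optimally. A bounded, separately concave function is continuous in the interior of its domain.

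For $\varepsilon\in(0,1)$, put $W_\varepsilon(z)=W((1-\varepsilon)z+\varepsilon\mathbf 1)$. This function is continuous and separately concave on a neighborhood of $D$. By mollification, it is a uniform limit on $D$ of smooth, separately concave functions. Under the policy, the $Z^i$ are bounded martingales with zero cross-variation. Itô's formula therefore gives, for the final position $Z$,
$$\mathbb E\,\Psi\big((1-\varepsilon)Z+\varepsilon\mathbf 1\big)\le \mathbb E\,W_\varepsilon(Z)\le W_\varepsilon(\mathbf 1)=W(\mathbf 1).$$
Letting $\varepsilon\to0$ proves the first claim.

For independent stopping rules, truncate each rule at $\ell$. By Remark 2.1, the resulting product law is a mixture of the laws of one-round plans. Hence $\mathbb E\,\Psi$ is at most its supremum over those plans. ∎

### A.2 Lemma 2.3 Proof

*The benchmark's distribution.* By (1), there is an $\ell$ above all levels and initial values such that
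$$\int_0^\ell(s_j-1)\,g\,ds_i>0\qquad\text{and}\qquad\int_0^\ell(s_i-1)\,g\,ds_j>0 \tag{A1}$$
when $g\equiv1$. Choose $g:[0,\ell]\to(0,\infty)$ to be strictly decreasing and right-continuous, with a jump at each positive level and no other discontinuities. Take it uniformly close enough to $1$ that (A1) still holds. Define
$$\rho=\Big(\int_0^\ell s_j\,g\,ds_i\Big)^{-1},\qquad f=\rho\, g\,s_i'\,\mathbf 1_{(0,\ell)},\qquad F(x)=1-\int_x^\infty f\quad(x\ge0).$$
By (A1), $\int f<1$. So $F$ is a cdf on $[0,\ell]$ with an atom at $0$, and $\int s_j\,dF=1$. By Remark 2.1, agent $j$ can induce it.

*Part 2.* Set $p(0)=0$. For a positive level $y$, set $p(y)=2/[\rho\,(g(y-)+g(y))]$. Because $g$ jumps at each of the finitely many positive levels, there is a $\theta\in(0,1)$ such that, for each of them,
$$p(y)f\ge(1+\theta)s_i'\ \text{ on }(0,y),\qquad p(y)f\le(1-\theta)s_i'\ \text{ on }(y,\infty).$$
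Integrating from $y$ to $x$ gives (2). For $y=0$, (2) reads $0\le(1-\theta)s_i(x)$.

*The menu.* For constants $A,A'>0$, put $w_i=As_i+C_i$ and $w_j=A's_j+C_j$. On $(0,\ell)$, define
$$P=\frac{w_i'}{f}=\frac{A+C_i'/s_i'}{\rho g},\qquad h=\frac{w_j'}{P}.$$
The function $P$ is bounded and strictly increasing. If $A\to\infty$ with $A'/A\to\gamma$, then $h\to\gamma\rho gs_j'$ uniformly.

The equation $\int s_ih=1$ is affine in $A'$. For large $A$ it has a positive solution, and $A'/A\to(\rho\int_0^\ell s_i\,g\,ds_j)^{-1}$. Along these solutions,
$$\int_0^\ell h\ \longrightarrow\ \frac{\int_0^\ell g\,ds_j}{\int_0^\ell s_i\,g\,ds_j}<1$$
by (A1). Fix $A$ and $A'$ with $\int s_ih=1$ and $\int h<1$. Let $H$ have density $h$ on $(0,\ell)$ and its remaining mass at $0$. Agent $i$ can induce $H$.

Ticket $y\in(0,\ell)$ has prize $P(y)$ and fee $P(y)F(y)-w_i(y)$. Ticket $0$ has neither, and we set $P(0)=0$. If ticket $y$ wins with probability $u$, its expected value is
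$$R(y,u)=w_i(y)+P(y)\big(u-F(y)\big).$$
Since $P(y)f\ge w_i'$ on $(0,y)$ and $P(y)f\le w_i'$ on $(y,\infty)$,
$$R\big(y,F(x)\big)\le w_i(x)\quad\text{for all }x\ge0,\ \text{with equality at }x=y. \tag{A2}$$
Taking $x=0$ shows that the fees are nonnegative.

*Existence.* Say that the challenger is *honest* if he induces $H$ without leaving $[0,\ell]$ and chooses the ticket equal to his value. Against $F$, (A2) and Remark 2.1 bound his payoff by $w_i(x_i)$, and honesty attains this bound.

Now let the challenger be honest, and let the benchmark's entry $X$ have cdf $G$. Because $Ph=w_j'$, the expected net winnings are
$$\int w_i\,dH+\int_0^\ell(G-F)\,dw_j=\int w_i\,dH+\int w_j\,dF-\mathbb E\,w_j(\min\{X,\ell\}).$$
The benchmark therefore maximizes $\mathbb E\,w_j(\min\{X,\ell\})$ less his expected cost. By Remark 2.1 this is at most $w_j(x_j)$, and inducing $F$ without leaving $[0,\ell]$ attains the bound. We have found an equilibrium.

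*Uniqueness of the benchmark's distribution.* Payments are bounded, so we may discard strategies with infinite expected cost. Let $\Pi$ be the expected net winnings, minus the challenger's expected cost, plus the benchmark's expected cost. Neither agent affects the other's cost. The equilibria are therefore exactly the saddle points of $\Pi$, and saddle points are interchangeable. Thus, if the benchmark's entry has cdf $G$ in some equilibrium, honesty is a best reply to $G$. Since $h>0$, ticket $y$ must maximize $R(\cdot,G(y))$ for almost every $y\in(0,\ell)$.

Suppose that $u=G(y)\neq F(y)$ at such a $y$. Choose $y'\in(0,\ell)$ with $F(y')$ strictly between $F(y)$ and $u$. Then
$$R(y',u)-R(y,u)=\big[w_i(y')-R(y,F(y'))\big]+\big(P(y')-P(y)\big)\big(u-F(y')\big).$$
The bracket is nonnegative by (A2). The last term is positive because $P$ and $F$ are strictly increasing on $(0,\ell)$. This is a contradiction. Hence $G=F$ almost everywhere on $(0,\ell)$, and so everywhere, by right-continuity and $F(\ell-)=1$. ∎

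### A.3 Proposition 2.4 Proof

Each role has positive probability, so in equilibrium every agent optimizes conditional on his role. Up to the stipend, agent $i$ as challenger and agent $i+1$ as benchmark have exactly the payoffs of the duel. The benchmark cannot distinguish the duel of $i$ from the audit of $i$. By Lemma 2.3, in every equilibrium his entry has cdf $F$ in the audit as well. There it is independent of everything that worker $i$ sees and does.

Fix any strategy for worker $i$, and let $\xi_t$ be his entry in round $t$. Write $\mathbb E^*$ for expectation conditional on the audit of $i$, and $\mathbb E$ for expectation conditional on his being a worker. Let $q>0$ be the probability of that audit given that he is a worker.

*Comparing states.* Let $\omega$ consist of his Brownian path and his private randomization. Let $e\in\{0,1\}^{(n-1)T}$ list his rivals' choices, low or high, in the record kept for him. (For a waiting agent the two labels mean the same ticket.) His private history is the same function of $(e,\omega)$ in every state in which he is a worker. The law of $\omega$ does not depend on the state, and in the audit $e$ is uniform and independent of $\omega$.

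Any nonnegative function $\zeta$ of his private history satisfies $\zeta(e,\omega)\le\sum_{e'}\zeta(e',\omega)$. So in each of these states, whatever the others do,
$$\mathbb E[\zeta\mid\text{state}]\le 2^{nT}\,\mathbb E^*\zeta . \tag{A3}$$

*The worker's payoff.* Let $\Delta_t=|s_i(\xi_t)-s_i(y_t)|$ and $\Lambda=C_i'(\ell)/s_i'(\ell)$. By Remark 2.1, his expected reimbursement less his expected cost is at most
$$\mathbb E\big[C_i(y_T)-C_i(\xi_T)\big]\le\Lambda\,\mathbb E\,\Delta_T\le2^{nT}\Lambda\,\mathbb E^*\Delta_T .$$
Applying (2) to each ticket, his expected payoff is at most
$$2^{nT}\Lambda\,\mathbb E^*\Delta_T-qK\sum_{t=1}^T\Big(\theta\,\mathbb E^*\Delta_t+1-\mathbb E^*s_i(\xi_t)\Big). \tag{A4}$$
Take $K>2^{nT}\Lambda/(q\theta)$ for every $i$. Since $\mathbb E^*s_i(\xi_t)\le1$, expression (A4) is nonpositive. It is zero only if $\mathbb E^*\Delta_t=0$ and $\mathbb E^*s_i(\xi_t)=1$ for every $t$.

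An *obedient* worker runs until he first hits a target and chooses the matching ticket. By the equalities in Remark 2.1 he earns exactly zero. Hence obedience, together with an equilibrium of each duel, is an equilibrium of the contest. Moreover, in every equilibrium each worker earns zero and (A4) vanishes. A challenger can guarantee zero by stopping at once and choosing ticket $0$, and the stipend guarantees a benchmark who stops at once at least zero. The contest is therefore admissible.

*The ordinary state.* Fix any equilibrium. Put $\xi_0=x_i$. Let $d_t$ be $s_i(\xi_{t-1})$ less the conditional mean of $s_i(\xi_t)$ given worker $i$'s private history at the start of round $t$. This conditional mean depends only on his strategy and on fresh Brownian increments, so $d_t$ is the same function of his history in every state. Remark 2.1 gives $d_t\ge0$, and the vanishing of (A4) gives $\mathbb E^*d_t=\mathbb E^*\Delta_t=0$. By (A3), $d_t=\Delta_t=0$ almost surely in the ordinary state.

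Thus, in every round, each agent ends at one of his targets, chooses the matching ticket, and preserves the conditional mean of $s_i$. This determines the probability of each target. Given the past, the agents move independently, so by induction on $t$ their values have the law prescribed by the plan. The only net payments in this state are the reimbursements, whose expectation is the plan's expected cost. This proves part 1.

*The other states.* In the audit of $i$, worker $i$'s expected net winnings are $KT$, which the fixed charge cancels. All remaining payments are bounded independently of $\delta$ and $K$. This proves part 2. ∎

### A.4 Theorem 2.5 Proof

For part 1, let $\nu$ be the law of outputs under the policy. Apply Lemma 2.2 with all costs set to zero. For every bounded continuous $\Phi$, the integral $\int\Phi\,d\nu$ is at most the supremum of $\mathbb E\,\Phi$ over plans. By the separation theorem, $\nu$ lies in the weakly closed convex hull of the laws of plans.

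Choose a finite mixture of plans whose law is within $\varepsilon/2$ of $\nu$. The principal draws a plan publicly from this mixture and runs its contest with $\delta<\varepsilon/2$. By Proposition 2.4, every equilibrium law is within $\delta$ of the mixture in total variation, and hence in the Prokhorov metric.

For part 2, we may add a constant so that $\Phi\ge0$. By Lemma 2.2, some plan has surplus $v'>v$. In every equilibrium of its contest, the principal obtains at least $(1-\delta)v'-\delta M$. This exceeds $v$ when $\delta$ is small.

Conversely, the planner can reproduce any equilibrium by running the agents' processes one after another within each round. In an admissible contest, expected payments are at least expected costs. The principal's payoff is therefore at most $V(\Phi)$.

The one-round claims follow in the same way from the second statement of Lemma 2.2. ∎

### A.5 Remark 2.6 Proof

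Applying Lemma 2.2 to each initial vector shows that it suffices to implement plans that depend on that vector. Count all possible initial values as levels, and let $m_i=\mathbb E\,s_i(x_i)\le1$.

In the proof of Lemma 2.3, multiply $\rho$ by $m_j$, and choose $A'$ so that $\int s_ih=m_i$. By (A1), $\int f<m_j$ and, for large $A$, $\int h<m_i$. A benchmark who starts at $x$ can therefore induce the law with density $s_j(x)f/m_j$ on $(0,\ell)$ and its remaining mass at $0$. These laws average to $F$. The challenger obtains $H$ in the same way. The rest of that proof applies after averaging over initial values.

Add a round $0$ in which each worker is offered one ticket for each of his possible initial values. His entry in that round is now denoted $\xi_0$. Obedience in round $0$ means waiting and choosing the matching ticket. In simulated records, his rivals' round-$0$ tickets are drawn uniformly. In his audit, worker $i$ receives an extra prize $K$ if $\xi_0$ wins, and his fixed charge becomes $K[(T+1)m_i+\mathbb E\,F(x_i)]$. His reimbursement becomes $C_i(y_T)-\mathbb E\,C_i(x_i)$.

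Obedience again earns zero. Inequality (A3) holds with a larger constant. In (A4), the sum starts at $t=0$, the number $1$ becomes $m_i$, and there is an additional term $qK\,\mathbb E^*[F(\xi_0)-F(x_i)]$. Condition on $x_i$ and apply (2) with $y=x_i$, noting that $p(x_i)>0$. Together with Remark 2.1, this shows that the additional term is nonpositive and vanishes only if $\xi_0=x_i$ almost surely. So in every equilibrium each worker reveals his initial value in round $0$, and the remaining arguments are unchanged. ∎

### A.6 Proposition 3.1 Proof

The function $U$ is continuous and nondecreasing. Let $F$ be a symmetric equilibrium distribution with quantile function $Q$. Let $\psi(z)$ be the payoff from stopping at $z$ and choosing the best ticket. If $z$ is not an atom, then $\psi(z)=U(F(z))$. At an atom, random tie-breaking makes the agent's quantile uniform on $[F(z-),F(z)]$, so $\psi(z)$ is at most the average of $U$ over that interval. Hence $\int\psi\,dF\le\int_0^1U$.

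The best attainable payoff is the value at $1$ of the least concave majorant of $\psi$. Let $\alpha+\beta z$, with $\beta\ge0$, support the majorant at $1$. Then $\int\psi\,dF=\alpha+\beta$. Approaching $z$ from above through points that are not atoms gives $U(F(z))\le\alpha+\beta z$ for all $z\ge0$. Since $F(Q(u))\ge u$, we have $U\le\alpha+\beta Q$. Therefore
$$\int_0^1U\le\alpha+\beta\int_0^1Q\le\alpha+\beta=\int\psi\,dF\le\int_0^1U .$$
All of these are equalities, so $U=\alpha+\beta Q$ almost everywhere. Because $U$ is not constant, $\beta>0$ and $\int Q=1$. Finally, $Q\ge0$ gives $U(0)\ge\alpha$, while $U(0)\le U(F(0))\le\alpha$. This proves (3).

Conversely, let $F$ be given by (3), with $\alpha=U(0)$ and $\beta$ equal to the denominator. Then $\psi(z)\le U(F(z))\le\alpha+\beta z$ for every $z$, with equality at the points of the support that are not atoms. An atom corresponds to an interval on which $U$ is constant. One of the finitely many polynomials defining $U$ must then equal that constant identically, so equality holds at atoms too. Since $F$ has mean $1$, it is a best reply to itself. ∎

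### A.7 Theorem 3.2 Proof

Let $\pi_k(u)$ be the probability of finishing among the top $k$ when each rival is beaten independently with probability $u$. Write $\pi=\pi_{n-1}$, so that $\pi(u)=1-(1-u)^{n-1}$. For $k<n$, the derivative $\pi_k'$ is proportional to $u^{n-k-1}(1-u)^{k-1}$. Thus $\pi_k'/\pi'$ is proportional to $(u/(1-u))^{n-k-1}$, which is nondecreasing. So $\pi_k$ is a convex function of $\pi$.

Ticket $v$ is worth $v_n+\sum_{k<n}(v_k-v_{k+1})\pi_k(u)$. It follows from (3) that $Q=\varphi\circ\pi$ for a convex, nondecreasing $\varphi$ with $\varphi(0)=0$. Therefore
$$\pi(F(z))=\sup\{t\in[0,1]:\varphi(t)\le z\}$$
is concave in $z$, which means that $(1-F)^{n-1}$ is convex. Weak limits inherit this property at their continuity points, and then on all of $[0,\infty)$ by right-continuity.

Conversely, suppose that $F$ has mean $1$ and $\pi\circ F$ is concave. The quantile function $\varphi$ of the cdf $\pi\circ F$ is convex, continuous, and nondecreasing on $[0,1)$, with $\varphi(0)=0$. The quantile function of $F$ is $\varphi\circ\pi$.

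Let $\varphi_m$ be the maximum of the zero function and supporting lines of $\varphi$ at the first $m$ rationals in $(0,1)$. Then $\varphi_m(0)=0$ and $\varphi_m\uparrow\varphi$. Each line has the form $t\mapsto bt-c$ with $b,c\ge0$. It corresponds to a ticket with fee $c$ that pays $b$ unless its holder is last. By Proposition 3.1, for large $m$ this menu induces the quantile function $\varphi_m\circ\pi\big/\int_0^1\varphi_m\circ\pi$. The denominator tends to $1$ by monotone convergence, so the distributions converge weakly to $F$. ∎

### A.8 Corollary 3.3 Proof

By (3), equal prizes for all but the last agent induce the cdf $F_*$ with $(1-F_*(z))^{n-1}=(1-\frac{n-1}{n}z)^+$. Let $F$ be induced by any posted menu. By Theorem 3.2, the difference $(1-F)^{n-1}-(1-F_*)^{n-1}$ is convex on $[0,\frac n{n-1}]$. It is nonpositive at $0$ and nonnegative from $\frac n{n-1}$ onward. Hence $F-F_*$ is first nonnegative and then nonpositive. Both laws have mean $1$, so $F$ is a mean-preserving spread of $F_*$.

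When $\mu<0$, the function $s^{-1}$ is strictly concave. Therefore
$$\int s^{-1}\,dF\le\int s^{-1}\,dF_*<s^{-1}(1)=x_0 .$$
For the last claim, apply Proposition 2.4 to the one-round plan in which everyone waits. Expected total output is at least $(1-\delta)nx_0$ in every equilibrium. ∎
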